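# Universal Counter-Deception in Security Games: Why Are Two Defense Strategies Enough?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attacker in a security game can imitate a Quantal Response model of its choice in order to steer what the defender learns. Nguyen and Yadav proved that, when the learning outcome is uncertain, a threshold rule with at most two defense strategies is optimal whatever the defender privately knows about his learning error. This paper gives a short, self-contained proof of their theorem. It has three parts. First, a variance identity shows that the attacker's utility is monotone in its rationality. Second, one comparison bounds the defender's utility under every defense function and every learning outcome. Third, testing each deception at its largest possible learning outcome shows that the threshold rule attains this bound. The proof needs no decomposition of the deception space, no sub-problems, and no non-degeneracy assumption.

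## 1 Introduction

A defender who fits a behavior model to attack data gives the attacker a reason to distort that data. Nguyen and Yadav [7] study this problem for the Quantal Response (QR) model. The attacker picks a QR parameter to imitate, and the defender learns it up to an error of at most $\delta$. The defender commits in advance to a *defense function*, which turns his learning outcome into a strategy. The attacker then chooses the parameter with the best worst-case utility. Their main theorem [7, Theorem 3] obtains a *universal* optimal defense function from one non-linear program. This function remains optimal whatever else the defender knows about the error.

The proof in [7] first solves the defender's problem for every fixed partition of the learning space into intervals. It decomposes the deception space (Algorithm 2, Observations 4–5), reduces the attacker's choices to finitely many candidates (Lemma 3), eliminates some candidates (Observations 6–7), and solves two kinds of sub-problems (Propositions 1–2). It then checks the proposed defense function in three cases. The elimination step needs strict monotonicity of the attacker's utility, so degenerate strategies have to be perturbed [7, footnote 7].

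We make the following contributions. First, we prove the whole theorem from one derivative and two chains of inequalities, (4)–(6) below, without any of the intermediate results just listed. Second, the proof applies to arbitrary defense functions, whereas the formal statement in [7] concerns piecewise-constant ones. It uses only weak monotonicity, so degenerate strategies are covered exactly. Third, in an appendix that the main proof does not use, we show what changes if the attacker breaks ties against the defender.

## 2 Related Work

The model, the theorem, the non-linear program and the threshold rule are all due to Nguyen and Yadav [7]. Their work also has a journal version [8]. Our numbering and comparisons refer to [7], which contains the simplest earlier proof we know. Both of our chains have precursors there. The comparison with the most rational deception appears, for a fixed partition, inside the proof of their Proposition 1. The attacker's incentives are checked interval by interval in their Section 5.3. Our observation is that these comparisons can be made directly on individual learning outcomes, which makes the rest of the argument unnecessary.

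The underlying idea is classical in hierarchical games and goes back at least to Germeier [3]. The leader selects his favorite outcome among those that give the follower enough relative to its security level, and he punishes deviations. In the basic form of that setting the leader sees the follower's action exactly. Here he does not, and monotonicity makes up for this, because only upward deviations need to be punished. Commitment to a policy against an imitating follower has also been studied by Gan et al. [1,2], for followers who fake their payoffs.

Imitation of QR behavior with an exactly known learning outcome was studied by Nguyen et al. [6], to whom [7] attributes the monotonicity property. We reprove that property by the standard variance identity for exponential families. None of the cited results is assumed in our proofs.

## 3 Background

**Stackelberg Security Games.** The defender has $L$ resources for $T>L$ targets. His strategies are the coverage vectors in
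$$\mathbf X=\Big\{\mathbf x\in[0,1]^T:\sum\nolimits_t x_t\le L\Big\}.$$
An attack on target $t$ gives the defender and the attacker, respectively,
$$U^d_t(x_t)=x_tR^d_t+(1-x_t)P^d_t,\qquad U^a_t(x_t)=x_tP^a_t+(1-x_t)R^a_t,$$
where $R^d_t>P^d_t$ and $R^a_t>P^a_t$.

**Quantal Response Model.** A QR attacker [4,5] with parameter $\lambda\ge0$ selects target $t$ with probability
$$q_t(\mathbf x,\lambda)=\frac{e^{\lambda U^a_t(x_t)}}{\sum_{t'}e^{\lambda U^a_{t'}(x_{t'})}}.$$
The players' utilities are
$$U^d(\mathbf x,\lambda)=\sum\nolimits_t q_t(\mathbf x,\lambda)U^d_t(x_t),\qquad U^a(\mathbf x,\lambda)=\sum\nolimits_t q_t(\mathbf x,\lambda)U^a_t(x_t).$$
At $\lambda=\infty$ the attacker selects a target maximizing $U^a_t(x_t)$, with ties resolved in the defender's favor, as in a Strong Stackelberg equilibrium (SSE).

**Deception under Uncertainty.** Fix $\lambda^{max}\in[0,\infty]$ and a finite $\delta\ge0$. The attacker imitates some $\lambda\in[0,\lambda^{max}]$. The defender's learning outcome $\ell$ can then be any point of
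$$B(\lambda)=[\max\{\lambda-\delta,0\},\ \lambda+\delta],$$
where $B(\infty)=\{\infty\}$.

## 4 Defender Counter-Deception

A defense function is any map $\mathcal H:[0,\lambda^{max}+\delta]\to\mathbf X$. Against $\mathcal H$, imitating $\lambda$ guarantees the attacker
$$W_{\mathcal H}(\lambda)=\inf_{\ell\in B(\lambda)}U^a(\mathcal H(\ell),\lambda).\tag{1}$$
An *optimal deception* is a maximizer of $W_{\mathcal H}$ over $[0,\lambda^{max}]$.

The defender's realized utility is $U^d(\mathcal H(\ell),\lambda)$ for some $\ell\in B(\lambda)$. His private knowledge determines how he weighs these possibilities. We therefore allow any *evaluation* $F(\mathcal H,\lambda)$ that lies between their infimum and their supremum. Examples are the worst case, the worst case over a smaller set known to contain $\ell$, and the expectation under a belief about $\ell$. The defender's problem is
$$\max_{\mathcal H,\lambda}\ F(\mathcal H,\lambda)\quad\text{s.t. }\lambda\text{ is an optimal deception against }\mathcal H.\tag{2}$$
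Problem (4)–(5) of [7] is (2) restricted to functions that are constant on each of finitely many intervals. As in the proof in [7], an attacker with several optimal deceptions plays the one the defender intends. Appendix B examines this convention.

**Main Result.** Choose a punishment strategy $\mathbf x^p\in\operatorname{argmin}_{\mathbf x\in\mathbf X}U^a(\mathbf x,\lambda^{max})$ and put $v=U^a(\mathbf x^p,\lambda^{max})$. Consider the program
$$(\mathbf P^{\text{counter}}):\quad\max_{\mathbf x\in\mathbf X,\ 0\le\lambda\le\lambda^{max}}U^d(\mathbf x,\lambda)\quad\text{s.t. }U^a(\mathbf x,\lambda)\ge v.$$
Both optima exist by compactness (Appendix A).

**Theorem 1 (Nguyen and Yadav [7, Theorem 3]).** *Let $(\mathbf x^*,\lambda^*)$ be any optimal solution of $(\mathbf P^{\text{counter}})$, let $V=U^d(\mathbf x^*,\lambda^*)$, and define*
$$\mathcal H_*(\ell)=\begin{cases}\mathbf x^*&\text{if }\ell\le\lambda^*+\delta,\\ \mathbf x^p&\text{if }\ell>\lambda^*+\delta.\end{cases}\tag{3}$$

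*(i) For every defense function $\mathcal H$, every optimal deception $\lambda$ against it, and every $\ell\in B(\lambda)$, we have $U^d(\mathcal H(\ell),\lambda)\le V$.*

*(ii) Against $\mathcal H_*$, the deception $\lambda^*$ is optimal, and the attacker's maximin utility is $U^a(\mathbf x^*,\lambda^*)$. The defender then receives exactly $V$ at every learning outcome in $B(\lambda^*)$.*

*Consequently, $(\mathcal H_*,\lambda^*)$ solves (2) for every evaluation $F$.*

If $\lambda^*=\lambda^{max}$, the second line of (3) never applies and $\mathcal H_*$ is constant. Otherwise $\mathcal H_*$ uses the intervals $[0,\lambda^*+\delta]$ and $(\lambda^*+\delta,\lambda^{max}+\delta]$. These are the two cases stated in [7]. In particular, $\mathcal H_*$ also solves the restricted problem considered there.

**Corollary 1 ([7, Corollary 1]).** *If $\lambda^{max}=\infty$, then $V$ is at least the defender's SSE utility.*

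As noted in [7], this holds because an SSE strategy, paired with $\lambda=\infty$, is feasible for $(\mathbf P^{\text{counter}})$.

We prove Theorem 1 by establishing monotonicity, then the bound (i), and finally (ii).

### 4.1 Analyzing the Attacker's Utility

**Lemma 1 (Monotonicity).** *For each $\mathbf x\in\mathbf X$, the function $U^a(\mathbf x,\cdot)$ is non-decreasing on $[0,\infty]$.*

*Proof.* Write $u_t=U^a_t(x_t)$. For finite $\lambda$, differentiation gives $\partial q_t/\partial\lambda=q_t(u_t-U^a)$. Since $\sum_tq_t(u_t-U^a)=0$,
$$\frac{\partial U^a}{\partial\lambda}=\sum\nolimits_tq_t\,u_t(u_t-U^a)=\sum\nolimits_tq_t\,(u_t-U^a)^2\ge0.\tag{4}$$
Finally, $U^a(\mathbf x,\infty)=\max_tu_t$ is at least every weighted average of the $u_t$. ∎

### 4.2 Bounding Every Defense Function

Let $\lambda$ be an optimal deception against $\mathcal H$, and let $\ell\in B(\lambda)$. Then
$$U^a(\mathcal H(\ell),\lambda)\ \ge\ W_{\mathcal H}(\lambda)\ \ge\ W_{\mathcal H}(\lambda^{max})\ \ge\ v.\tag{5}$$
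The first inequality follows from (1), and the second from the optimality of $\lambda$. The third holds because $U^a(\mathbf x,\lambda^{max})\ge v$ for all $\mathbf x\in\mathbf X$. Thus $(\mathcal H(\ell),\lambda)$ is feasible for $(\mathbf P^{\text{counter}})$, so $U^d(\mathcal H(\ell),\lambda)\le V$. This proves (i).

### 4.3 Completing the Proof of Theorem 1

The function $\mathcal H_*$ equals $\mathbf x^*$ throughout $B(\lambda^*)$. Hence imitating $\lambda^*$ always gives the defender $V$, and $W_{\mathcal H_*}(\lambda^*)=U^a(\mathbf x^*,\lambda^*)$.

For any deception $\lambda$, take $\ell=\lambda+\delta$ in (1). This outcome exceeds the threshold in (3) exactly when $\lambda>\lambda^*$. By Lemma 1 and the feasibility of $(\mathbf x^*,\lambda^*)$,
$$W_{\mathcal H_*}(\lambda)\le\begin{cases}U^a(\mathbf x^*,\lambda)\le U^a(\mathbf x^*,\lambda^*)&\text{if }\lambda\le\lambda^*,\\[2pt] U^a(\mathbf x^p,\lambda)\le U^a(\mathbf x^p,\lambda^{max})=v\le U^a(\mathbf x^*,\lambda^*)&\text{if }\lambda>\lambda^*.\end{cases}\tag{6}$$
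So $\lambda^*$ is an optimal deception, which proves (ii).

For any evaluation $F$, part (i) bounds the objective of (2) by $V$, and part (ii) shows that $(\mathcal H_*,\lambda^*)$ is feasible with value $V$. ∎

**Remark.** The chain (5) does not use the form of $B(\lambda)$. It still holds if $\ell$ includes further signals on which the defender conditions his strategy, with the attacker taking the worst case over these as well. Even observing $\lambda$ exactly would not let the defender exceed $V$. This explains why additional knowledge has no value to him.

## 5 Summary

The universal optimality of the Nguyen–Yadav defense function rests on two facts. The attacker can always secure $v$ by imitating $\lambda^{max}$, so every outcome of an optimal deception is feasible for $(\mathbf P^{\text{counter}})$. Conversely, one threshold enforces the best feasible outcome: a smaller parameter does not help the attacker, and a larger one risks the punishment strategy.

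## Appendix A: Existence of the Optima

The set $\mathbf X\times[0,\lambda^{max}]$ is compact, also when $\lambda^{max}=\infty$. Both utilities are continuous at points with finite $\lambda$. Along a sequence converging to $(\mathbf x,\infty)$, the attack probability of each target that does not maximize $U^a_t(x_t)$ tends to zero. Hence $U^a$ is continuous at $(\mathbf x,\infty)$. Since ties between targets favor the defender, $U^d$ is upper semicontinuous there.

It follows that $\mathbf x^p$ exists. The feasible set of $(\mathbf P^{\text{counter}})$ is compact and contains $(\mathbf x^p,\lambda^{max})$, so $U^d$ attains its maximum on it.

## Appendix B: Ties between Optimal Deceptions

Let $0<\lambda^{max}<\infty$. The following example shows that Theorem 1 needs its tie-breaking convention for $V$ to be attained exactly.

**Example 1.** Take $T=2$ and $L=1$, with
$$U^a_t(x_t)=1-x_t,\qquad U^d_1(x_1)=-2(1-x_1),\qquad U^d_2(x_2)=-(1-x_2).$$
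Then $U^a(\mathbf x,\lambda)\ge U^a(\mathbf x,0)\ge\frac12$, with equality at $\mathbf x=(\frac12,\frac12)$, so $v=\frac12$. Moreover,
$$U^d(\mathbf x,\lambda)=-U^a(\mathbf x,\lambda)-q_1(\mathbf x,\lambda)(1-x_1)\le-\tfrac12,$$
with equality exactly when $\mathbf x=(1,0)$ and $\lambda=0$. Thus $V=-\frac12$.

Suppose some $\mathcal H$ yields $V$ under an optimal deception. That deception must be $0$, and $\mathcal H(\ell)=(1,0)$ for some $\ell\in B(0)$. Therefore $W_{\mathcal H}(0)\le\frac12\le W_{\mathcal H}(\lambda^{max})$. So $\lambda^{max}$ is also an optimal deception, and it gives the defender less than $V$.

However, an arbitrarily small concession removes the need for the convention. Such perturbations are a familiar device in commitment games; see, e.g., [9].

**Proposition 1.** *For each $\epsilon>0$, there is a defense function with at most two strategies that admits an optimal deception and gives the defender at least $V-\epsilon$ under every optimal deception and every resulting learning outcome.*

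*Proof.* If all $U^a_t(x^*_t)$ are equal, the attack distribution against $\mathbf x^*$ is uniform for every $\lambda$. Against the constant function $\mathbf x^*$, every deception is then optimal and gives the defender $V$.

Otherwise, (4) shows that $U^a(\mathbf x^*,\cdot)$ is strictly increasing. If $\lambda^*=\lambda^{max}$, then $\lambda^*$ is the unique optimal deception against the constant function $\mathcal H_*$.

If $\lambda^*<\lambda^{max}$, use continuity to choose $\mu\in(\lambda^*,\lambda^{max}]$ with $U^d(\mathbf x^*,\mu)\ge V-\epsilon$. Then $U^a(\mathbf x^*,\mu)>v$. Replace $\lambda^*$ by $\mu$ in (3) and (6). For $\lambda\ne\mu$, the last inequality in each line of (6) becomes strict. Hence $\mu$ is the unique optimal deception, and the defender receives $U^d(\mathbf x^*,\mu)$ at every learning outcome in $B(\mu)$. ∎
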